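\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=22mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newenvironment{smat}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Polynomially many zeros turn a real nonnegative realization into an integer one under the Kim--Ormes--Roush conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Lambda$ be the spectrum of a nonnegative real matrix of order $n$ with spectral radius $\rho>0$. By a theorem of Kim, Ormes and Roush, $\Lambda$ agrees apart from zeros with the spectrum of a primitive integer matrix exactly when $\rho$ is simple and strictly dominant, the characteristic polynomial has integer coefficients, and the net traces are nonnegative. We prove that under these conditions the integer matrix can be chosen of order at most $(n+\log_2\rho)^c$, where $c$ is an absolute constant. The bound does not involve the spectral gap. It follows that every realizable list of rationals becomes the spectrum of a nonnegative rational matrix after appending zeros, where both the number of zeros and the bit length of the matrix are polynomial in the bit length of the list. Thus, for rational lists and up to that many zeros, the decision problem that Borobia and Canogar proved NP-hard is NP-complete.
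\end{abstract}

\section{Introduction}

We call a list $\Lambda=(\lambda_1,\ldots,\lambda_n)$ of complex numbers \emph{realizable} when some real matrix $A\geq0$ of order $n$ has spectrum $\Lambda$. Describing the realizable lists is the nonnegative inverse eigenvalue problem, and its restriction to real lists is the {\bf RNIEP}. A nonnegative matrix is \emph{primitive} when one of its powers is positive. Put
$$
\rho=\max_i|\lambda_i|,\qquad s_k=\lambda_1^k+\cdots+\lambda_n^k,\qquad
f(t)=\prod_{i=1}^n(1-\lambda_it)=\exp\Big(-\sum_{k\ge1}\frac{s_k}{k}t^k\Big).
$$
A matrix $B\ge 0$, of any order, \emph{realizes $\Lambda$ up to zeros} if $\det(I-tB)=f(t)$.

Borobia and Canogar~\cite{BC} proved that it is NP-hard to decide whether a list of rationals is realizable. They left membership in NP open, because the obvious certificate is a matrix with real entries. This led them to ask whether a realizable rational list, or a realizable polynomial with rational coefficients, always has a rational realization. They pointed to the theorem of Kim, Ormes and Roush~\cite{KOR}, which says that a primitive integer matrix realizes $\Lambda$ up to zeros if and only if the following conditions hold:
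\begin{enumerate}
\item[(K1)] After reordering, $\lambda_1=\rho>0$ and $|\lambda_i|<\rho$ for $i>1$.
\item[(K2)] $f\in\Z[t]$.
\item[(K3)] The \emph{net traces} $\sum_{d\mid k}\mu(k/d)s_d$ are nonnegative for all $k\ge1$, where $\mu$ is the M\"obius function.
\end{enumerate}

Such a matrix is a useful certificate only if its order is small. Our purpose is to show that integrality has a polynomial cost (Theorem~\ref{main}):

\begin{quote}\em
There is an absolute constant $c$ such that every realizable list of length $n$ satisfying {\rm(K1)--(K3)} is realized up to zeros by a primitive integer matrix of order at most $(n+\log_2\rho)^c$.
\end{quote}

The list may itself contain zeros. Hence, for any list satisfying (K1)--(K3), the least orders $n_{\mathbb R}$ and $n_\Z$ of a real and of a primitive integer realization up to zeros satisfy
$$
n_{\mathbb R}\ \le\ n_\Z\ \le\ (n_{\mathbb R}+\log_2\rho)^c .
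$$

In Section~\ref{rationals} we deduce that every realizable list of rationals, with no further hypothesis, has a rational realization up to zeros of polynomial bit length. Allowing polynomially many zeros, this answers the first rationality question of~\cite{BC} affirmatively and makes their decision problem NP-complete. With zeros allowed, their second question has a positive answer for irreducible matrices and a negative one in general. We do not decide the first question, or membership in NP, when no zeros may be appended.

\section{A review of realizations up to zeros}

The earlier results can be grouped by the ring that contains the entries.

\begin{description}
\item[Real matrices.] Boyle and Handelman~\cite{BH} characterized the nonzero spectra of primitive real matrices. Their proof gives no useful bound on the order. Laffey~\cite{La} found a construction for lists with (K1), $s_1\ge0$ and $s_k>0$ for $k\ge2$. His bound is exponential in $n$, and it also depends on the smallest of these positive power sums and on the spectral gap $1-\max_{i>1}|\lambda_i|/\rho$. In the other direction, every realizable list of length $n$ satisfies $s_k\ge0$ and the inequalities of Johnson~\cite{Jo} and Loewy and London~\cite{LL}:
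\begin{equation}\label{JLL}
s_d^{\,e}\le n^{e-1}s_{de}\qquad(d,e\ge1).
\end{equation}

\item[Matrices over dense subrings.] A primitive matrix of positive trace has the nonzero spectrum of a positive matrix. One can then pass to a dense subring $\mathcal R\subset\mathbb R$ by approximating a similarity with an element of $\mathrm{SL}(\mathcal R)$; see~\cite[Appendix 4]{BH} and~\cite[Proposition 4.1]{BS}. This argument covers neither $\Z$ nor lists of trace zero, such as the hard instances of~\cite{BC}.

\item[Integer matrices.] The existence theorem~\cite{KOR} is the work closest to ours. Yazdi~\cite{Ya} bounded the order when only the spectral radius is prescribed, in terms of its degree, the ratio of its two largest conjugates, and arithmetic data of its number field. To our knowledge no polynomial comparison of $n_\Z$ with $n_{\mathbb R}$ has been published. Even a bound polynomial in the reciprocal of the spectral gap would not give short certificates, since the gap of a rational list can be exponentially small in its bit length.
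\end{description}

From~\cite{KOR} we take the use of polynomial matrices and the idea of dividing $f$ by factors that account for the short cycles. Approximating elementary matrices and clearing terms of low degree are techniques used over dense subrings in~\cite{BS}. We also use Whitehead's factorization of diagonal matrices~\cite{Mi}, and the passage from $I-XY$ to $I-YX$ that underlies strong shift equivalence~\cite{Wi}. Standard Perron--Frobenius theory can be found in~\cite{HJ}.

The proof starts from the observation that rounding the coefficient of $t^k$ is a very small change on the natural scale $\rho^k$, provided that $k$ is large. We therefore replace the real realization by a matrix of power series whose terms of low degree are already integers and whose other terms have strict signs. We then write this matrix as $U\diag(1,\ldots,f,\ldots,1)V$ and round $U$ and $V$ to unimodular matrices over $\Z[t]$. This keeps the determinant exactly equal to $f$.

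\section{Separating the short cycles}\label{prep}

Until the end of Section~\ref{proof}, $\Lambda$ is a realizable list satisfying (K1)--(K3). The product of its nonzero members is a nonzero integer, so $\rho\ge1$. If $n=1$ or $\rho=1$, then the matrix $[\rho]$ realizes $\Lambda$ up to zeros. We therefore assume $n\ge2$ and $\rho>1$, and we put
$$
\ell=n+\lceil\log_2\rho\rceil,\qquad z_i=\lambda_i/\rho .
$$
All implied constants are absolute. We write $\one$ for the vector of ones and $J$ for a matrix of ones of any shape. Unless stated otherwise, the norm of a real matrix is its largest absolute row sum.

\begin{lemma}\label{arith}
We have $\rho>2^{1/(4n^2)}$. The numbers $1-|z_i|$ for $i>1$, and the nonzero numbers $|\operatorname{Im}z_i|$, are at least $2^{-\ell^{O(1)}}$.
\end{lemma}

\begin{proof}
The first argument is Dobrowolski's~\cite{Do}. Choose a prime $p$ with $2n<p<4n$. By (K2), $s_{kp}\equiv s_k\pmod p$. If $\rho^{4n^2}\le2$, then for $k\le n$ both numbers lie in $[0,2n]$, so they are equal. By Newton's identities the $p$th powers of the $\lambda_i$ form the list $\Lambda$ again. This gives $\rho^p=\rho$, which is false.

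The numbers $\rho^2-\lambda_i\bar\lambda_i$ and $\lambda_i-\bar\lambda_i$ are algebraic integers of degree at most $n^3$ whose conjugates have modulus at most $2\rho^2$. Taking norms, those that are nonzero have modulus at least $(2\rho^2)^{-n^3}$.
\end{proof}

\subsubsection*{An eventually positive matrix}

Take a block $T_i=[z]$ for each real member $z$ of $(z_1,\ldots,z_n)$, and a block $T_i=\begin{smat}0&1\\-|z|^2&2\operatorname{Re}z\end{smat}$ for each nonreal pair $z,\bar z$. Let $T$ be the matrix with these diagonal blocks, with ones along the whole superdiagonal, and with zeros elsewhere. It is tridiagonal and block upper triangular.

\begin{lemma}\label{R}
There are $\delta\ge2^{-\ell^{O(1)}}$ and a real matrix $R=STS^{-1}$ with $\|S^{\pm1}\|\le1/\delta$ such that $R\one=\one$ and $R^k\ge\delta J$ for all $k\ge2n^2$.
\end{lemma}

\begin{proof}
There is a stochastic matrix $A$ with spectrum $(z_1,\ldots,z_n)$. To obtain it, add $\varepsilon J$ to a realization of $\Lambda$, make the result stochastic by scaling and a diagonal similarity, and take a limit point as $\varepsilon\to0$.

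\emph{A positive column.} For $\tau<1/n$, let $A_\tau$ be obtained from $A$ by deleting the entries smaller than $\tau$ and rescaling the rows to sum to one. Then $\|A-A_\tau\|\le2n\tau$. The eigenvalues of two matrices of spectral norm at most $a$, at spectral distance $\varepsilon$, can be matched within $4(2a)^{1-1/n}\varepsilon^{1/n}$; see~\cite{BEK}. By Lemma~\ref{arith} we can thus choose $\tau\ge2^{-\ell^{O(1)}}$ so that $A_\tau$ has $n-1$ eigenvalues of modulus less than one. It then has a single closed class, and this class is aperiodic.

Fix a vertex $j$ of that class. By Wielandt's bound $(n-1)^2+1$ for the exponent of a primitive matrix, every vertex is joined to $j$ in $A_\tau$ by a walk of length $n^2$. As $A$ is stochastic,
$$
(A^k)_{aj}\ge\delta_0:=\tau^{n^2}\qquad\text{for all $a$ and all }k\ge n^2 .
$$

\emph{Positive powers.} Put $k_0=2n^2$, $\zeta=\delta_0n^{-2k_0}$ and $w=\one/n-e_j$, where $e_j$ is the $j$th unit vector. Since $w^{\mathsf T}\one=0$, the matrix $R_0=A+\zeta\one w^{\mathsf T}$ has the spectrum of $A$ by Brauer's theorem~\cite{Br}, and
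$$
R_0^k=A^k+\zeta\,\one w^{\mathsf T}(I+A+\cdots+A^{k-1}).
$$
Let $m_i$ be the largest weight in $A$ of a walk from $j$ to $i$, with $m_j=1$, and with $m_i=0$ if there is no such walk. The entries of $A$ are at most one, so it is enough to consider walks of length less than $n$. Hence $(A^k)_{ai}\ge\delta_0m_i$ for $k\ge k_0$, while $(A^l)_{ji}\le n^lm_i$ for all $l$. For $k_0\le k<2k_0$ this gives
$$
(R_0^k)_{ai}\ \ge\ \delta_0m_i+\zeta/n-\zeta n^{k}m_i\ \ge\ \zeta/n .
$$

\emph{A cyclic vector.} Write $R_0=OX_0O^{\mathsf T}$ in real Schur form, where the diagonal blocks of order two have nonreal eigenvalues. Let $X_1$ have the same diagonal blocks, ones in the remaining superdiagonal positions, and zeros elsewhere. A real block $\begin{smat}a&b\\c&d\end{smat}$ with nonreal eigenvalue $z$ has $|bc|\ge|\operatorname{Im}z|^2$. So all superdiagonal entries of $X_1$ have modulus at least $2^{-\ell^{O(1)}}$.

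The matrices $X_s=X_0+s(X_1-X_0)$ all have the same spectrum, and
$$
p(s)=\det[e_n,X_se_n,\ldots,X_s^{n-1}e_n]
$$
is a polynomial of degree at most $n^2$. Up to sign, $p(1)$ is a product of at most $n^2$ superdiagonal entries of $X_1$. Choose $\varepsilon\ge2^{-\ell^{O(1)}}$ in $(0,1)$ so small that $OX_s^kO^{\mathsf T}$ has its entries in $[\zeta/(2n),2]$ whenever $0\le s\le\varepsilon$ and $k_0\le k<2k_0$. Lagrange interpolation at $n^2+1$ equally spaced points of $[0,\varepsilon]$ shows that $|p(s)|\ge2^{-\ell^{O(1)}}$ at one of them. For this $s$ put $R_1=OX_sO^{\mathsf T}$.

The corresponding determinant for $T$ is $\pm1$. These two Krylov matrices conjugate $X_s$ and $T$ to the same companion matrix. Thus $R_1$ is similar to $T$ by a matrix which, together with its inverse, has norm at most $2^{\ell^{O(1)}}$.

Finally, let $v$ be the Perron vector of $R_1^{k_0}$ with sum one. Its entries lie in $[\zeta/(2n),2]$, and $R_1v=v$. Put $R=\diag(v)^{-1}R_1\diag(v)$. The powers $R^k$ with $k_0\le k<2k_0$ are stochastic and have entries at least $2^{-\ell^{O(1)}}$. Every higher power is a product of these and inherits the bound.
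\end{proof}

\subsubsection*{Integer cycles}

Let $K=(4\ell)^{c_0}$, where $c_0$ is a large absolute integer. No implied constant will depend on $c_0$. We call a quantity
$$
\text{\emph{moderate} if it is at most }K^{\ell^{O(1)}},\qquad
\text{\emph{negligible} if it is at most }K^{\ell^{O(1)}}2^{-\sqrt K}.
$$
A moderate multiple of a negligible quantity is negligible. The proof contains a bounded number of uniform estimates of these types. So we may fix $c_0$ at the end, independently of $\Lambda$, in such a way that each negligible quantity that occurs is smaller than the reciprocal of each moderate one.

\begin{lemma}\label{cycles}
There are $m\le K^{O(1)}$ polynomials $D_j=1-c_jt^{d_j}$, with positive integers $c_j$ and $d_j<K$, whose product
$$
D=D_1\cdots D_m=\exp\Big(-\sum_{k\ge1}\frac{s_k(D)}kt^k\Big)
$$
satisfies $D\equiv f\pmod{t^K}$ and
$$
0\le s_k(D)\le 2nK^{22}+2K^{-10k/K}s_k\qquad(k\ge K).
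$$
\end{lemma}

\begin{proof}
Put $M=2nK^{20}$. We choose the factors in order of degree. Let $k<K$, and suppose that the product $D'$ of the factors of degree less than $k$ is congruent to $f$ modulo $t^k$. Then $f/D'=1-a_kt^k+\cdots$, where
$$
a_k\in\Z,\qquad ka_k=s_k-s_k(D')\le s_k .
$$
We show below that $a_k\ge0$. We can then split $a_k$ into at most $M$ positive integers $c\le\lceil a_k/M\rceil$ and add one factor $1-ct^k$ for each of them.

Call a degree $d$ \emph{light} if $a_d\le M$, and \emph{heavy} otherwise. The factors of degree $d$ contribute $d\sum c^{\,e}$ to the power sum of index $de$. For light $d$ all the $c$ equal one, and this contribution is $da_d\le KM$. For heavy $d$ and $e\ge2$, inequality~\eqref{JLL} bounds it by
\begin{equation}\label{heavy}
da_d(2a_d/M)^{e-1}\le(2/M)^{e-1}s_d^{\,e}\le K^{-20(e-1)}s_{de}.
\end{equation}

If all proper divisors of $k$ are light, then $s_{k'}=\sum_{d\mid k'}da_d$ for every $k'\mid k$. By M\"obius inversion $ka_k$ is a net trace, so $a_k\ge0$. If $k$ has a heavy proper divisor, then $s_k\ge M^2/n$ by~\eqref{JLL}. The light divisors contribute at most $K^2M\le s_k/2$ to $s_k(D')$, and by~\eqref{heavy} the heavy ones contribute at most $s_k/2$. Again $a_k\ge0$.

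For $k\ge K$ the light divisors contribute at most $K^2M$. A heavy divisor $d<K$ has $e=k/d\ge2$ and $e-1\ge e/2>k/(2K)$. Summing~\eqref{heavy} over these $e$ finishes the proof.
\end{proof}

\subsubsection*{A series for the long cycles}

Put $x=\rho t$. We expand series in $x$ to measure them, but \emph{integrality always refers to the coefficients of the powers of $t$}. Inequalities between series are coefficientwise. For $g=\sum g_kx^k$, for a matrix $G$ of series, and for $a\ge1$, put
$$
\|g\|_a=\sum_k|g_k|a^k,\qquad\|G\|_a=\max_i\sum_j\|G_{ij}\|_a .
$$
These norms are submultiplicative. Define the polynomial $q$ and the number $r>1$ by
$$
q(x)=\sum_{K\le k<2K}\frac{x^k}{2k},\qquad q(r)=1 .
$$
Since $1/4<q(1)\le1/2$, we have $2^{1/(2K)}<r<4^{1/K}$. Lemma~\ref{arith} gives $r^4/\rho\le2^{-1/(8n^2)}$, and therefore
\begin{equation}\label{tail}
\sum_{k\ge K/4}(r^4/\rho)^k\quad\text{is negligible.}
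\end{equation}

Write $1/(1-q)=\sum u_kr^{-k}x^k$. Then
\begin{equation}\label{renewal}
u_0=1,\qquad u_k=0\ \ (0<k<K),\qquad \frac1{16K^2}\le u_k\le1\ \ (k\ge K).
\end{equation}
Indeed, for $k>0$ we have $u_k=\sum_{K\le j<2K}q_jr^ju_{k-j}$, where the weights $q_jr^j$ sum to one and are at least $1/(4K)$. This gives the upper bound, and the lower bound for $K\le k<3K$. For $k\ge3K$, the number $u_k$ is an average of earlier terms of index at least $K$.

For $k\ge K$, Lemma~\ref{R} gives $s_k=\rho^k\tr R^k\ge\delta\rho^k$. We may thus define $\varepsilon_k=s_k(D)/s_k$ and
$$
\beta(x)=\exp\Big(\sum_{1\le k<K}\frac{x^k}k+\sum_{k\ge K}\varepsilon_k\frac{x^k}k\Big),\qquad
\Phi(x)=(1-x)\beta(x).
$$
Then $\Phi\equiv1\pmod{x^K}$. Since $x^k\tr R^k=s_kt^k$, we also have
\begin{equation}\label{det}
\det\beta(xR)=1/D,\qquad\det\Phi(xR)=f/D .
\end{equation}

\begin{lemma}\label{scalar}
\begin{enumerate}[(i)]
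\item $\|\beta^{\pm1}\|_{r^4}\le K^{O(1)}$.
\item If $D'$ is a product of some of the $D_j$, then $\|(D')^{\pm1}\|_{r^2}$ is moderate.
\item The series $h=1-\Phi/(1-q)$ has $h_k=0$ for $k<K$ and $h_k\ge r^{-k}/(32K^2)$ for $k\ge K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{cycles}, estimate~\eqref{tail} and $r^{4K}<256$ give
\begin{equation}\label{eps}
\sum_{k\ge K}\varepsilon_k\frac{r^{4k}}k\le\frac{2nK^{22}}{\delta}\sum_{k\ge K}\Big(\frac{r^4}{\rho}\Big)^k+2\sum_{j\ge1}(256K^{-10})^j\le K^{-9}.
\end{equation}
Hence $\|\log\beta\|_{r^4}=O(\log K)$, which proves (i). Since $s_k\le n\rho^k$, we have $\|\log D'\|_{r^2}\le\|\log D\|_{r^2}\le n\|\log\beta\|_{r^2}$, which proves (ii).

For (iii), put $b=\exp(\sum_{1\le k<K}x^k/k)$ and $\Phi_0=(1-x)b$. Differentiation gives $\Phi_0'=-x^{K-1}b$. The coefficients of $b$ are nonnegative, and they equal one in degrees less than $K$. Thus $1-\Phi_0\ge2q$. Also $\|\Phi_0\|_r\le(1+r)\exp(4+4\ln K)\le K^5$, so~\eqref{eps} gives $\|\Phi-\Phi_0\|_r\le2K^{-4}$. Now
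$$
h=\frac{1-q-\Phi}{1-q}\ \ge\ \frac q{1-q}-\frac{\Phi-\Phi_0}{1-q},
$$
and~\eqref{renewal} yields $r^kh_k\ge1/(16K^2)-2K^{-4}$ for $k\ge K$. The lower coefficients vanish because $\Phi\equiv1-q\equiv1\pmod{x^K}$.
\end{proof}

\section{Rounding without changing the determinant}\label{rounding}

All matrices in this section have order at most $K^{O(1)}$. A series, or a matrix of series, is \emph{almost integral} if its coefficients of $t^k$ are integers for $k<K/4$. A square matrix $U$ is \emph{roundable} if $\|U\|_r$ is moderate and there is a matrix $\widehat U$ over $\Z[t]$ such that
$$
\det\widehat U=\pm1,\qquad\deg\widehat U\le K^{O(1)},\qquad\|U-\widehat U\|_r\ \text{ is negligible.}
$$
Permutation matrices are roundable. So are direct sums of roundable matrices, and products of a bounded number of them.

\begin{lemma}\label{round}
The following matrices are roundable.
\begin{enumerate}[(a)]
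\item An almost integral, upper or lower unitriangular matrix $U$ with $\|U\|_{r^2}$ moderate.
\item A matrix $\diag(g_1,\ldots,g_N)$ of determinant one whose partial products $v_i=g_1\cdots g_i$ are almost integral, have constant term one, and have $\|v_i^{\pm1}\|_{r^2}$ moderate.
\item An almost integral matrix $U$ of order $N$ and determinant one with $\|U-I\|_{r^2}\le1/(2N)$. If all coefficients of $U$ are integers, we can also require $\widehat U\equiv U\pmod{t^K}$.
\item A matrix $W\equiv I\pmod{x^K}$ of order two and determinant one with $\|W\|_{r^3}\le K^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Delete the terms of degree greater than $2K^2$ and round the remaining coefficients down. The result is still unitriangular. In each entry the error is at most
$$
r^{-2K^2}\|U\|_{r^2}+\sum_{k\ge K/4}(r/\rho)^k .
$$
This is negligible by~\eqref{tail} and because $r^{-2K^2}<2^{-K}$.

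(b) The matrix is the product of $\diag(v_1,v_1^{-1},v_3,v_3^{-1},\ldots)$ and $\diag(1,v_2,v_2^{-1},v_4,\ldots)$. Whitehead's identity
$$
\begin{bmatrix}v&0\\0&v^{-1}\end{bmatrix}=
\begin{bmatrix}1&v-1\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\1&1\end{bmatrix}
\begin{bmatrix}1&v^{-1}-1\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\-v&1\end{bmatrix}
$$
expresses it as a product of eight matrices of type (a).

(c) Write $U=I-Z$ with $\|Z\|_{r^2}\le\zeta=1/(2N)$. The constant term of $Z$ is integral, hence zero. One step of Gaussian elimination leaves $I-Z'$, where $Z'_{ij}=Z_{ij}+Z_{i1}Z_{1j}/(1-Z_{11})$. Since
$$
\sum_{j>1}\Big\|\frac{Z_{1j}}{1-Z_{11}}\Big\|_{r^2}\le\frac{\zeta-\|Z_{11}\|_{r^2}}{1-\|Z_{11}\|_{r^2}}\le1,
$$
we again have $\|Z'\|_{r^2}\le\zeta$. Thus $U$ is the product of a lower unitriangular, a diagonal and an upper unitriangular matrix. The off-diagonal entries of these factors have norm at most $2\zeta$. The partial products of the pivots, and their inverses, have norm at most $(1-\zeta)^{-N}\le2$. Elimination uses only ring operations and inverses of series with constant term one, so the factors are almost integral. Now apply (a) and (b). If all coefficients of $U$ are integers, the same holds for every factor, and rounding is only truncation.

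(d) Put $W_j(x)=W(jx/p)$ for $0\le j\le p$, so that $W_0=I$ and $W_p=W$. The inverse of $W_j$ is its adjugate, so $\|W_j^{\pm1}\|_{r^2}\le K^{O(1)}$. Moreover
$$
\|W_j-W_{j-1}\|_{r^2}\le p^{-1}\|W\|_{r^3}\max_k kr^{-k}\le K^{O(1)}/p .
$$
For a suitable $p\le K^{O(1)}$, each $V_j=W_{j-1}^{-1}W_j$ is therefore of type (c). The product $\widehat W=\widehat V_1\cdots\widehat V_p$ has degree at most $K^{O(1)}$, and telescoping gives
$$
\widehat WW^{-1}=\prod_{j=1}^p\big(I+W_{j-1}(\widehat V_j-V_j)W_j^{-1}\big).
$$
This differs negligibly from $I$.
\end{proof}

Part (d) requires a polynomial bound on the norm, and a moderate bound would not be enough. For this reason the next proof applies it only to the diagonal blocks of $T$.

\begin{lemma}\label{equiv}
There are roundable matrices $U$ and $V$ of order $2n$ such that
$$
\Phi(xR)\oplus I_n=U\big(\diag(1,\ldots,1,f/D)\oplus I_n\big)V .
$$
\end{lemma}

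\begin{proof}
For matrices of order $n$, write $G\sim G'$ if $G\oplus I_n=U(G'\oplus I_n)V$ with $U,V$ roundable. We will use a chain of bounded length. In this proof a matrix is called moderate if its norm $\|\cdot\|_{r^2}$ is.

\emph{Step 1: conjugation.} Let $X$ and $Y$ be moderate and divisible by $x^{K/4}$. The identity
$$
\begin{bmatrix}I&X\\0&I\end{bmatrix}
\begin{bmatrix}I-XY&0\\0&I\end{bmatrix}
\begin{bmatrix}I&0\\Y&I\end{bmatrix}
=
\begin{bmatrix}I&0\\Y&I\end{bmatrix}
\begin{bmatrix}I&0\\0&I-YX\end{bmatrix}
\begin{bmatrix}I&X\\0&I\end{bmatrix}
$$
and Lemma~\ref{round}(a) show that $I-XY\sim I-YX$. Suppose that $G\equiv I\pmod{x^K}$, and that $G$, $L$ and $x^nL^{-1}$ are moderate matrices of power series. Taking $X=x^{-K/2}(I-G)L$ and $Y=x^{K/2}L^{-1}$ gives
\begin{equation}\label{conj}
G\sim L^{-1}GL .
\end{equation}
The powers of $R$ and $T$ are uniformly moderate by Lemma~\ref{R}, so $\Phi(xR)$ and $\beta(xT)$ are moderate. With $L=S$ we obtain $\Phi(xR)\sim\Phi(xT)$.

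\emph{Step 2: a quotient of tridiagonal matrices.} Put
$$
F=I-xT,\qquad f_i=\det(I-xT_i),\qquad\tilde f_i=1/\det\beta(xT_i).
$$
Then $\tilde f_i\equiv f_i\pmod{x^K}$. Form $\widetilde F$ from $F$ by adding $\tilde f_i-f_i$ to the last diagonal entry of the $i$th diagonal block, for each $i$. The cofactor of that entry within its block is one. So the new block $\widetilde F_i$ has determinant $\tilde f_i$, and $\det\widetilde F=D$ by~\eqref{det}.

The matrix $W=\widetilde F\beta(xT)$ is moderate, block upper triangular, and congruent to $I$ modulo $x^K$. Its diagonal blocks $\widetilde F_i\beta(xT_i)$ have determinant one. Each $\tilde f_i$ is a product of at most two series $\beta(zx)^{-1}$ with $|z|\le1$, and $\|T_i^k\|=O(k+1)$. By Lemma~\ref{scalar}(i), these blocks therefore have $\|\cdot\|_{r^3}$ at most $K^{O(1)}$.

Thus $W$ is a direct sum of ones and of matrices of type (d), multiplied by a matrix of type (a). It is roundable, and
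$$
\Phi(xT)=F\beta(xT)=F\widetilde F^{-1}W\sim F\widetilde F^{-1}.
$$
The last matrix is congruent to $I$ modulo $x^K$. It is moderate because $\widetilde F^{-1}=\adj(\widetilde F)/D$.

\emph{Step 3: elimination along the superdiagonal.} Separate the first column and the last row of $F$. The remaining block $B$ is lower triangular of order $n-1$, with all diagonal entries equal to $-x$, and
$$
F=\begin{bmatrix}a&B\\ \alpha&b^{\mathsf T}\end{bmatrix}
=L\begin{bmatrix}B^{-1}a&I\\g&0\end{bmatrix},\qquad
L=\begin{bmatrix}B&0\\b^{\mathsf T}&1\end{bmatrix},\qquad g=\alpha-b^{\mathsf T}B^{-1}a .
$$
Taking determinants gives $g=x^{1-n}f$. The same formulas hold with tildes, and $\tilde g=x^{1-n}D$. It follows that
$$
\widetilde L^{-1}(F\widetilde F^{-1})\widetilde L
=(\widetilde L^{-1}L)\begin{bmatrix}I&0\\0&f/D\end{bmatrix}\begin{bmatrix}I&y\\0&1\end{bmatrix},
$$
where
$$
y=\frac{B^{-1}a-\widetilde B^{-1}\tilde a}{\tilde g}=\pm\frac{\adj(B)a-\adj(\widetilde B)\tilde a}{D}.
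$$
The vector $y$ is moderate and divisible by $x^K$. The lower triangular matrices $L$ and $\widetilde L$ have the same diagonal, they agree modulo $x^K$, and $\widetilde L^{-1}=\pm x^{1-n}\adj(\widetilde L)$. So $\widetilde L^{-1}L$ is unitriangular, moderate, and congruent to $I$ modulo $x^{K-n}$. Both outer factors are thus of type (a). By~\eqref{conj}, $F\widetilde F^{-1}\sim\diag(1,\ldots,1,f/D)$.
\end{proof}

\section{Integer realizations of polynomial order}\label{proof}

The following lemma converts finitely many sign conditions into a nonnegative matrix.

\begin{lemma}\label{realize}
Let $P$ and $C$ be matrices of order $N$ over $\Z[t]$, of degree at most $\nu\ge1$, with $P(0)=I$, $C(0)=0$ and $C\ge0$. Suppose that $C$ has no zero row. Suppose also that the coefficients of
$$
H=I-(I-C)^{-1}P
$$
are nonnegative up to degree $\nu$, and that the coefficient of degree $\nu$ is a positive matrix. Then $\det P=\det(I-tB)$ for an irreducible nonnegative integer matrix $B$ of order $O(N^2\nu^2)$.
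\end{lemma}

\begin{proof}
Let $H^\circ$ be the part of $H$ of degree at most $\nu$, and put $Z=(I-C)(I-H^\circ)-P$. This polynomial matrix is divisible by $t^{\nu+1}$, and in degrees above $\nu$ it agrees with $CH^\circ$. Hence $Z\ge0$, and $Z$ has no zero row. The matrix
$$
\mathcal B=\begin{bmatrix}H^\circ&tI\\Z/t&C\end{bmatrix}
$$
has nonnegative integer coefficients, zero constant term, degree at most $2\nu$, and a strongly connected graph. A Schur complement gives
$$
\det(I-\mathcal B)=\det\big((I-C)(I-H^\circ)-Z\big)=\det P .
$$
Replace each nonzero monomial $at^k$ of $\mathcal B_{ij}$ by a path from $i$ to $j$ through $k-1$ new vertices, with weight $a$ on the first arc and weight one on the others. The weighted adjacency matrix $B$ of the resulting graph is irreducible. Eliminating the new vertices shows that $\det(I-tB)=\det(I-\mathcal B)$.
\end{proof}

\begin{theorem}\label{main}
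There is an absolute constant $c$ with the following property. If $\Lambda$ is the spectrum of a nonnegative real matrix of order $n$ and satisfies {\rm(K1)--(K3)}, then $\Lambda$ is realized up to zeros by a primitive integer matrix of order at most $(n+\log_2\rho)^c$.
\end{theorem}

\begin{proof}
The cases $n=1$ and $\rho=1$ were settled in Section~\ref{prep}. Put
$$
N=2n+m,\qquad G=\Phi(xR),\qquad\Theta=I_n\oplus\diag(D_1,\ldots,D_m).
$$
Let $P_0$ be the identity matrix of order $N$ with its $n$th diagonal entry replaced by $f$. The matrix $\diag(1,\ldots,1,1/D)\oplus\Theta$ is roundable by Lemmas~\ref{scalar}(ii) and~\ref{round}(b). Together with Lemma~\ref{equiv}, this shows that $G\oplus\Theta$ is obtained from $P_0$ by multiplying on both sides by roundable matrices.

\medskip
\emph{Step 1: linking the two blocks.} For small $\eta\in(0,1)$ put $\Theta'=\Theta-\eta qJ$, and let $\Gamma=\diag(\det\Theta/\det\Theta',1,\ldots,1)$ have order $n$. Define
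$$
P_*=\begin{bmatrix}I&-\eta qJ\Theta'^{-1}\\0&I\end{bmatrix}
\begin{bmatrix}G&0\\0&\Theta\end{bmatrix}
\begin{bmatrix}\Gamma&0\\0&\Theta^{-1}\Theta'\end{bmatrix}
\begin{bmatrix}I&0\\-\eta q\Theta'^{-1}J&I\end{bmatrix}.
$$
Multiplying out gives
$$
P_*=\begin{bmatrix}G-E&-\eta qJ\\-\eta qJ&\Theta-\eta qJ\end{bmatrix},
\qquad E=G(I-\Gamma)-\eta^2q^2J\Theta'^{-1}J .
$$
The three new factors have determinant one and are congruent to $I$ modulo $x^K$, and $E$ is divisible by $x^K$. Note that $\det\Theta'/\det\Theta=1-\eta q\tr\Theta^{-1}$. Once $1/\eta$ exceeds a moderate bound, the distances of the three factors from $I$ in $\|\cdot\|_{r^2}$, and also $\|E\|_r$, are at most $\eta$ times a moderate quantity independent of $\eta$.

We can therefore fix $\eta$, with $1/\eta$ moderate, so that Lemma~\ref{round}(c) applies to the three factors and $\|E\|_r\le\delta/(64nK^2)$. Then
\begin{equation}\label{Pstar}
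P_*=UP_0V\ \text{ with $U,V$ roundable},\qquad P_*\equiv I_n\oplus\Theta\pmod{t^K}.
\end{equation}

\emph{Step 2: strict signs.} Put
$$
C_*=\begin{bmatrix}q(xR)&0\\ \frac12\eta qJ&0\end{bmatrix},\qquad H_*=I-(I-C_*)^{-1}P_* .
$$
Only powers $R^k$ with $k\ge K$ occur in $C_*$, so $C_*\ge0$. Modulo $t^K$ we have $H_*\equiv0\oplus(I-\Theta)\ge0$. We claim that there is $\theta>0$, with $1/\theta$ moderate, such that
\begin{equation}\label{slack}
\text{the coefficient of $x^k$ in $H_*$ is at least }\theta r^{-k}J\qquad(k\ge K).
\end{equation}

By the definition of $h$,
\begin{equation}\label{rec}
(I-C_*)H_*=\begin{bmatrix}(I-q(xR))h(xR)+E&\eta qJ\\ \frac12\eta qJ&I-\Theta+\eta qJ\end{bmatrix}.
\end{equation}
Since $R\one=\one$, the first $n$ rows of $H_*$ form the matrix
$$
H_{\rm top}=\Big[\ h(xR)+(I-q(xR))^{-1}E\qquad\frac{\eta q}{1-q}J\ \Big].
$$
We have $(I-q(xR))^{-1}=\sum u_kr^{-k}R^kx^k$, where $u_k\le1$ and every power of $R$ that occurs is stochastic. So the entries of the $k$th coefficient of $(I-q(xR))^{-1}E$ have modulus at most $n\|E\|_rr^{-k}\le\delta r^{-k}/(64K^2)$. For $k\ge K$, those of $h(xR)$ are at least $\delta r^{-k}/(32K^2)$, by Lemmas~\ref{R} and~\ref{scalar}(iii). With~\eqref{renewal} this proves the claim for $H_{\rm top}$.

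By~\eqref{rec}, the remaining rows are at least $\frac12\eta qJ+\frac12\eta qJH_{\rm top}$. The first term gives the claim for $K\le k<2K$, and the second gives it for $k\ge2K$.

\medskip
\emph{Step 3: rounding.} Put $P_1=\widehat UP_0\widehat V$, with $U,V$ from~\eqref{Pstar}. This is a matrix over $\Z[t]$ of degree at most $K^{O(1)}$, and $\|P_1-P_*\|_r$ is negligible. In particular the integer matrix $P_1(0)$ equals $I$. As $\det P_1=\pm f$, we conclude that $\det P_1=f$.

Rounding may have introduced errors in degrees below $K$, where~\eqref{slack} does not apply. To remove them, let $X$ be the part of $(I_n\oplus\Theta)^{-1}P_1$ of degree less than $K$. It has integer coefficients, and $\det X\equiv f/D\equiv1\pmod{t^K}$. By~\eqref{Pstar}, $X-I$ is a truncation of $(I_n\oplus\Theta)^{-1}(P_1-P_*)$. Hence $\|X-I\|_{r^2}\le4\|X-I\|_r$ is negligible, and so is
$$
\|\det X-1\|_{r^2}\le(1+\|X-I\|_{r^2})^N-1 .
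$$
The matrix $Y=\diag(\det X,1,\ldots,1)X^{-1}$ thus has integer coefficients and determinant one, and $\|Y-I\|_{r^2}$ is negligible. Lemma~\ref{round}(c) provides $\widehat Y\equiv Y\equiv X^{-1}\pmod{t^K}$. The matrix $P=P_1\widehat Y$ over $\Z[t]$ satisfies
$$
\det P=f,\qquad\deg P\le K^{O(1)},\qquad P\equiv P_*\!\!\pmod{t^K},\qquad\|P-P_*\|_r\ \text{ is negligible.}
$$

Let $C$ be obtained from $C_*$ by rounding the coefficients of the powers of $t$ down to integers. Then $0\le C\le C_*$, and $\|C_*-C\|_r$ is negligible by~\eqref{tail}. Every row of $C_*$ has norm at least $\eta/2$, so $C$ has no zero row.

\medskip
\emph{Step 4: the signs are preserved.} Put $\nu=\max\{\deg P,2K\}$ and $H=I-(I-C)^{-1}P$. Then
$$
H-H_*=(I-C)^{-1}\big[(P_*-P)+(C_*-C)(I-C_*)^{-1}P_*\big],
$$
which is divisible by $t^K$. We have $0\le(I-C)^{-1}\le(I-C_*)^{-1}$. By~\eqref{renewal} and the block form of $C_*$, the part of $(I-C_*)^{-1}$ of degree at most $\nu$ has $\|\cdot\|_r$ at most $K^{O(1)}$. So the part of $H-H_*$ of degree at most $\nu$ has negligible norm, and this norm is less than $\theta$.

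By~\eqref{slack}, the coefficients of $H$ in degrees $K,\ldots,\nu$ are positive matrices. Those of lower degree agree with the coefficients of $H_*$ and are nonnegative. Lemma~\ref{realize} gives an irreducible nonnegative integer matrix $B$ of order at most $K^{O(1)}$ with $\det(I-tB)=f$. By (K1) it is primitive. Since $K=(4\ell)^{c_0}$ with $c_0$ absolute, the theorem follows.
\end{proof}

\section{Certificates for rational lists}\label{rationals}

We now drop the standing assumptions (K1)--(K3).

\subsubsection*{\underline{Rational realizations}}

Condition (K3) can always be obtained by a small scaling.

\begin{lemma}\label{scale}
Let $\Lambda$ be a realizable list of length at most $n$ that satisfies {\rm(K2)}. Then $a\Lambda$ satisfies {\rm(K2)} and {\rm(K3)} for every integer $a\ge2n$.
\end{lemma}

\begin{proof}
Only (K3) needs proof. The $s_k$ are nonnegative integers. If $s_k=0$, then~\eqref{JLL} gives $s_d=0$ for all $d\mid k$, and the $k$th net trace vanishes. Otherwise $y=a(s_k/n)^{1/k}\ge2$, and~\eqref{JLL} gives $a^ds_d\le ny^d$ for $d\mid k$. The $k$th net trace of $a\Lambda$ is then at least $n(y^k-y^{k-1}-\cdots-y)>0$.
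\end{proof}

\begin{theorem}\label{rational}
Let $A\ge0$ be a real matrix of order $n$ with spectral radius $\rho$. Assume either that all eigenvalues of $A$ are rational, or that $A$ is irreducible and its characteristic polynomial has rational coefficients. Let $\kappa$ be a positive integer such that the eigenvalues of $\kappa A$ are algebraic integers. Then there is a nonnegative integer matrix $B$ of order
$$
N\le\big(n+\log_2(2+\kappa\rho)\big)^{O(1)},
$$
with entries at most $(2n\kappa\rho)^N$, such that $B/(2n\kappa)$ has the same nonzero spectrum as $A$.
\end{theorem}

\begin{proof}
If $\rho=0$, take $B=[0]$. Otherwise let $A_0$ be a nonzero irreducible diagonal block in the Frobenius normal form of $\kappa A$. Under either hypothesis $\det(I-tA_0)\in\Z[t]$. If $A_0$ has period $p\le n$, then $\det(I-tA_0)=\det(I-t^pA')$ for a primitive diagonal block $A'$ of $A_0^p$.

By Lemma~\ref{scale}, the spectrum of $(2n)^pA'$ satisfies (K1)--(K3). Its spectral radius is at most $(2n\kappa\rho)^p$. Theorem~\ref{main} realizes it up to zeros by a primitive integer matrix $B'$ of polynomial order. The block cyclic matrix $B_0$ with the $p$ blocks $I,\ldots,I,B'$ is irreducible, and
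$$
\det(I-tB_0)=\det(I-t^pB')=\det(I-2ntA_0).
$$
Let $B$ be the direct sum of the matrices $B_0$. Each positive entry of $B$ lies on a cycle of some length $k\le N$. The entries along that cycle are at least one, and their product is at most $(2n\kappa\rho)^k$. This bounds the entries.
\end{proof}

For reducible matrices it is not enough to assume that the characteristic polynomial is rational.

\begin{example}
Let $\alpha_\pm=(-5\pm\sqrt5)/2$. The direct sum of the two nonnegative matrices $\frac12\begin{smat}4+\alpha_\pm&4-\alpha_\pm\\4-\alpha_\pm&4+\alpha_\pm\end{smat}$ has characteristic polynomial $(\lambda-4)^2(\lambda^2+5\lambda+5)$. Suppose that a rational matrix realizes its spectrum up to zeros. The irreducible diagonal block that contains $\alpha_+$ also contains its conjugate $\alpha_-$, and it contains the eigenvalue $4$ at most once. Its trace is then at most $-1$, which is impossible.

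So the second question of~\cite{BC} has a negative answer, however many zeros are allowed. Multiplying the list by $8$ and using Lemma~\ref{scale}, we also see that (K1) cannot be omitted from Theorem~\ref{main}, even if primitivity is not required.
\end{example}

\subsubsection*{\underline{NP-completeness up to zeros}}

We use the notation of~\cite{BC}. The set $\Pi_\Q$ consists of the nonincreasing lists of rationals with $s_1\ge0$ and $\lambda_1=\rho$, and $\Pi_{\rm QNIEP}$ consists of its realizable members. For $X\subseteq\Pi_\Q$, the $(X,\Pi_\Q)$-Problem asks whether a given member of $\Pi_\Q$ lies in $X$. Let $|\Lambda|\ge2$ be the length of the binary encoding of $\Lambda$, and let $\kappa$ be the least common denominator of its members. For a positive integer $a$ define
\begin{multline*}
\Pi_{{\rm cert}(a)}=\big\{\Lambda\in\Pi_\Q:\ 2n\kappa\Lambda\text{ is realized up to zeros by an integer matrix}\\
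\text{of order at most }|\Lambda|^a\text{ with entries at most }2^{|\Lambda|^a}\big\}.
\end{multline*}

\begin{theorem}\label{NP}
For every sufficiently large constant $a$, the $(\Pi_{{\rm cert}(a)},\Pi_\Q)$-Problem is NP-complete, and
$$
\Pi_{\rm QNIEP}\ \subseteq\ \Pi_{{\rm cert}(a)}\ \subseteq\ \big\{\Lambda\in\Pi_\Q:\ \Lambda\text{ with $|\Lambda|^a$ zeros appended is realizable}\big\}.
$$
\end{theorem}

\begin{proof}
The first inclusion is Theorem~\ref{rational}. For the second, divide the integer matrix by $2n\kappa$ and add a zero block. The problem is in NP because the integer matrix has polynomial bit length and its characteristic polynomial can be computed in polynomial time.

For hardness we check that the reduction of Borobia and Canogar from the Partition Problem~\cite{Ka} is unaffected by zeros. Given positive integers $i_1\le\cdots\le i_k$ with sum $2b$, they form the list $\Lambda=(b,b,-i_1,\ldots,-i_k)$. They show that it is realizable if the integers split into two parts of equal sum. In that case $\Lambda\in\Pi_{{\rm cert}(a)}$.

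Conversely, suppose that some matrix realizes $\Lambda$ up to zeros. Its trace is zero, so each of its irreducible diagonal blocks has trace zero. A block containing the eigenvalue $b$ contains it exactly once. The negative eigenvalues of that block therefore sum to $-b$, and they give the required partition.
\end{proof}

\begin{corollary}
The following statements are equivalent:
\begin{enumerate}[(i)]
\item $\mathrm P=\mathrm{NP}$.
\item There is a polynomial-time algorithm which, given any realizable list of rationals, outputs a nonnegative rational matrix that realizes it up to zeros.
\end{enumerate}
\end{corollary}

\begin{proof}
If (i) holds, the certificate of Theorem~\ref{NP} can be found bit by bit in polynomial time. If (ii) holds, run the algorithm, within its time bound, on the list associated with an instance of the Partition Problem, and check the output. By the preceding proof the output is valid exactly when a partition exists.
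\end{proof}

\subsubsection*{\underline{Discussion}}

We have not tried to optimize the exponent $c$, and the value that the proof gives is large. The term $\log_2\rho$ enters through the separation bounds of Lemma~\ref{arith}, which determine how accurately the power series must be approximated. We do not know whether this term is needed.

\begin{quote}\em
For lists satisfying {\rm(K1)--(K3)}, is $n_\Z$ bounded by a function of $n_{\mathbb R}$ alone? If so, can the function be a polynomial?
\end{quote}

\end{document}
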